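# Sharp Spectral Gap Thresholds for Sequential Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Markov chain Monte Carlo (SMCMC) follows an evolving posterior by running a Markov chain after each observation until its autocorrelation falls below a set level. Its convergence theory assumes much more than small autocorrelation. We determine what small autocorrelation alone guarantees in regular parametric models. Let the update at time $t$ have maximal correlation at most $e^{-\gamma_t}$. For $\gamma_t=c\log\log t/t$ there is a transition at $c_*=2/(4\log 2-1)$, whatever the model and its dimension. Above $c_*$, a chain started late from an exact draw has small expected error at all later times. Below $c_*$, there are reversible kernels for which the chain and the posterior become mutually singular. Above the transition, convergence from the prior is guaranteed if and only if $\sum_t\gamma_t/t=\infty$. We also show that random walk Metropolis can fail at nearly the critical rate.

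## 1. Introduction

On-line Bayesian inference calls for draws from each of the posteriors $\pi_1,\pi_2,\ldots$ as observations $Y_1,Y_2,\ldots$ accumulate. The SMCMC algorithm of Yang and Dunson (2013) obtains them without weights or resampling. When $Y_t$ arrives, each of several parallel chains takes $m_t$ steps of a kernel $T_t$ that leaves $\pi_t$ invariant. With $Q_t=T_t^{m_t}$, the law of a chain evolves by $\mu_t=\mu_{t-1}Q_t$.

The number $m_t$ is the first lag at which an estimated autocorrelation is at most $1-\epsilon$. That estimate stands in for the maximal correlation of $Q_t$, which is its norm on the mean-zero subspace of $L^2(\pi_t)$. The accompanying theorems assume something else: contraction in total variation, or in a weighted norm common to all $t$. The difference matters, because a small maximal correlation says little about a chain left behind in the tail of a concentrating posterior. We ask whether the autocorrelation rule is sufficient by itself, and how quickly $\epsilon$ may decrease with $t$.

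Existing spectral gap bounds for moving targets are mainly of two kinds. The first pays at every step for changing the norm from $L^2(\pi_{t-1})$ to $L^2(\pi_t)$ (Narayanan and Rakhlin, 2017; Costa et al., 2026); see also the stability conditions of Saloff-Coste and Zúñiga (2009). The price is governed by $\sup\pi_{t-1}/\pi_t$. For posteriors this does not tend to one, so $\epsilon$ must exceed a model-dependent constant.

The second kind adds up the errors of all stages, as in Narayanan and Rakhlin (2017) and, for samplers with resampling, Le Fay, Chopin and Vihola (2026). Applied to geometrically growing batches, it calls for order $\log n\log\log n$ relaxation times for $n$ observations. It does not show that old errors are forgotten, nor whether adding them up is wasteful. Lee, Mangoubi and Vishnoi (2019) obtain polylogarithmic cost per observation for log-concave targets, using the structure of a particular Langevin sampler.

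We prove three results for regular parametric models, when $Q_t$ is known only to have maximal correlation at most $e^{-\gamma_t}$. Put
$$c_*=\frac{2}{4\log 2-1}=1.128\ldots$$

1. If $\liminf t\gamma_t/\log\log t>c_*$, a chain started from $\pi_n$ has expected error $o(1)$ as $n\to\infty$, uniformly over all later times (Theorem 3.5).
2. If $\limsup t\gamma_t/\log\log t<c_*$, there are reversible kernels for which $\|\mu_t-\pi_t\|_1\to2$ almost surely (Theorem 3.7).
3. In the first regime, with $\gamma_t$ bounded, the chain started from the prior converges for all kernels if and only if $\sum_t\gamma_t/t=\infty$ (Theorem 3.8).

Thus the rule, applied with the true maximal correlation, converges for every fixed $\epsilon>0$ and even for $\epsilon_t=1/\log t$. It can fail for $\epsilon_t=(\log t)^{-2}$. Contraction in total variation would allow $\epsilon_t=t^{-a}$ for any $a<1/2$.

Section 2 fixes the setting. Section 3 develops the tools and proves the three theorems. Section 4 treats random walk Metropolis, and Section 5 discusses what remains open.

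## 2. Sequential MCMC under a correlation constraint

### 2.1 Notation and assumptions

Let $\theta_0\sim\pi_0$, and given $\theta_0$ let $Y_1,Y_2,\ldots$ be i.i.d. with density $p_{\theta_0}$. Probabilities and expectations refer to this joint law, so almost sure statements hold for prior-almost every $\theta_0$. Write $l(y,\theta)=\log p_\theta(y)$, with dots for derivatives in $\theta$. Except in Section 4, we assume the following.

1. (Prior) $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\pi_0$ has a positive $C^1$ density on $\Theta$.
2. (Regularity) The densities $p_\theta$ are positive, the model is identifiable, $l(y,\cdot)$ is $C^2$, and the Fisher information $I(\theta)$ is positive definite on $\Theta$.
3. (Envelopes) The functions $M_1=\sup_\theta|\dot l(\cdot,\theta)|$ and $M_2=\sup_\theta\|\ddot l(\cdot,\theta)\|$ satisfy $\sup_\theta\int(e^{kM_1}+M_2^k)\,p_\theta<\infty$ for every $k$.

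On compact parameter sets, these conditions cover normal means, Poisson models, and logistic or probit regression with bounded nondegenerate random covariates.

Let $\mathcal F_t=\sigma(Y_1,\ldots,Y_t)$ and $E_t=E(\cdot\mid\mathcal F_t)$. Set
$$w_t(\theta)=\frac{d\pi_t}{d\pi_{t-1}}(\theta)=\frac{p_\theta(Y_t)}{\bar p_t(Y_t)},\qquad \bar p_t=\int p_\theta\,\pi_{t-1}(d\theta).$$
Since $Y_t$ has conditional density $\bar p_t$, we have $E_{t-1}w_t(\theta)=1$. The distance $\|\mu-\pi\|_1$ takes values in $[0,2]$. Constants $C$ and $a>0$ may change from line to line and never depend on the kernels.

### 2.2 Choice of $\gamma_t$

If $Q$ leaves $\pi$ invariant, its *maximal correlation* $\rho(Q)$ is its operator norm on the mean-zero functions in $L^2(\pi)$. Given deterministic numbers $\gamma_t>0$, call $(Q_t)$ *admissible* if $Q_t$ is $\mathcal F_t$-measurable, leaves $\pi_t$ invariant, and satisfies
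$$\rho(Q_t)\le e^{-\gamma_t}.$$
The autocorrelation rule corresponds to $e^{-\gamma_t}=1-\epsilon_t$. For reversible $T_t$, it asks for $\gamma_t$ relaxation times of $T_t$ at time $t$. We write
$$\omega_t=1-e^{-2\gamma_t},\qquad \mu_{n,t}=\pi_nQ_{n+1}\cdots Q_t.$$

The critical constant comes from the increasing bijection $v:(0,1)\to(0,2)$ defined by
$$v(x)=2\min\Big\{x,\frac{x^2}{1-x}\Big\},\qquad \kappa=\int_0^1v(x)\,dx=2\log2-\frac12=\frac1{c_*}.\tag{2.1}$$
With $s_q=\min(1,q-1)$, it satisfies $q(q-1)\,v(1/q)=2s_q$ for $q>1$.

The following heuristic guides the proofs. At $z$ posterior standard deviations from the centre, the posterior density decays at rate $|z|^2/(2t)$ per observation. A kernel is only obliged to dilute misplaced mass at rate $2\gamma_t$. Mass beyond $|z|^2=4t\gamma_t$ therefore need never return. A fraction of about $e^{-\kappa t\gamma_t}$ can get that far in each doubling of $t$, and what matters is whether these fractions are summable.

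## 3. Convergence results

We first study one kernel and one observation, and then combine the two.

### 3.1 Contraction by a single kernel

Let $P$ be the adjoint of $Q$ in $L^2(\pi)$. It is a Markov operator, and $(h\pi)Q=(Ph)\pi$. Parts (a) and (b) below are discrete inequalities of Stroock–Varopoulos type. Compare Miclo (1997) for entropy, and Schweizer (2012) and Eberle and Marinelli (2013) for $L^q$ estimates in sequential sampling. We give proofs because the constants matter.

**Lemma 3.1.** *Suppose $\rho(Q)^2\le1-\omega$. Let $h\ge0$ be bounded and let $q>1$.*

*(a) $\pi\{(Ph)^q\}\le\pi(h^q)-s_q\,\omega\operatorname{var}_\pi(h^{q/2})$.*

*(b) If $\pi(h)=1$, then $\pi(Ph\log Ph)\le\pi(h\log h)-\frac\omega4(\pi|h-1|)^2$.*

*(c) If $\omega\le1/4$ and $\eta\in(0,1)$, then $Ph=f+b$ with $f\ge0$,*
$$0\le b\le\frac{8\omega}\eta\,\pi(h),\qquad \pi(f^q)\le\{1-(1-\eta)s_q\omega\}\,\pi(h^q).$$

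*Proof.* For $q\ge2$, Jensen's inequality gives $(Ph)^q\le(Ph^{q/2})^2$. For $q<2$, Hölder's inequality and the arithmetic-geometric mean inequality give
$$(Ph)^q\le(Ph^{q/2})^{2(q-1)}(Ph^q)^{2-q}\le(q-1)(Ph^{q/2})^2+(2-q)Ph^q.$$
Integrating and using $\pi\{(Ph^{q/2})^2\}\le\pi(h^q)-\omega\operatorname{var}_\pi(h^{q/2})$ proves (a).

For (b), subtract one from both sides of (a), divide by $q-1$ and let $q\downarrow1$. Then use the Cauchy–Schwarz bound $(\pi|h-1|)^2\le4\{1-(\pi\sqrt h)^2\}$.

For (c), we may assume $\pi(h)>0$. Let $A=\{h\le2\pi(h)/\eta\}$, so that $\pi(A^c)\le\eta/2$. Put $h_1=h-4\omega h1_A$, $f=Ph_1$ and $b=4\omega P(h1_A)$. With $N=\pi(h^q)$ and $N_A=\pi(h^q1_A)$,
$$\pi(h_1^q)\le N-4\omega N_A,\qquad (\pi h_1^{q/2})^2\le2N_A+\eta N.$$
By (a),
$$\pi(f^q)\le(1-s_q\omega)(N-4\omega N_A)+s_q\omega(2N_A+\eta N).$$
The coefficient of $N_A$ is negative, which proves (c). ∎

The next lemma supplies the kernels for the lower bounds.

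**Lemma 3.2.** *Let $\gamma>0$, and let $A_i,B_i$ be finitely many pairwise disjoint sets of positive $\pi$-measure. Suppose $b_i\in(0,1]$ satisfy*
$$b_i\pi(A_i)\le\pi(B_i),\qquad b_i^2\pi(A_i)\le e^{-2\gamma}\pi(B_i).$$
*Then there is a $\pi$-reversible kernel $Q$ with $\rho(Q)\le e^{-\gamma}$ and $Q(\theta,\cdot)\ge b_i\,\pi(\cdot\mid B_i)$ for $\theta\in A_i$.*

*Proof.* Let $Q_0(\theta,\cdot)$ equal $b_i\pi(\cdot\mid B_i)$ on $A_i$, equal $b_i\{\pi(A_i)/\pi(B_i)\}\pi(\cdot\mid A_i)$ on $B_i$, and vanish elsewhere. This kernel is sub-Markov and self-adjoint. Its norm is $\max_ib_i\{\pi(A_i)/\pi(B_i)\}^{1/2}\le e^{-\gamma}$. Hence $r=1-Q_01\ge0$ has $\pi(r)>0$, and
$$Q(\theta,d\theta')=Q_0(\theta,d\theta')+r(\theta)r(\theta')\pi(d\theta')/\pi(r)$$
is a reversible Markov kernel.

The added term is positive semidefinite, so $\langle Qf,f\rangle\ge-e^{-\gamma}\|f\|^2$. If $\pi(f)=0$, choose a constant $m$ with $\pi\{r(f+m)\}=0$. Then
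$$\langle Qf,f\rangle+m^2=\langle Q_0(f+m),f+m\rangle\le e^{-\gamma}(\|f\|^2+m^2),$$
so $\langle Qf,f\rangle\le e^{-\gamma}\|f\|^2$. ∎

We call $A_i$ a *source* and $B_i$ its *target*. Two cases are extremal:

- *Spreading:* $b_i=1$ and $\pi(B_i)=e^{2\gamma}\pi(A_i)$.
- *Thinning:* $b_i=e^{-2\gamma}$ and $\pi(B_i)=e^{-2\gamma}\pi(A_i)$.

### 3.2 Change of the posterior in one step

Let $\hat\theta_t$ be a maximum likelihood estimator, and put $Z_t(\theta)=\sqrt t\,I(\hat\theta_t)^{1/2}(\theta-\hat\theta_t)$. Fix $\eta\in(0,1/12)$ and let $C_0=2(2\pi)^{d/2}$. Define $G_t\in\mathcal F_t$ as the event that both of the following hold:

- On $|z|\le t^{1/4}$, the density of $Z_t$ under $\pi_t$ lies between $C_0^{-1}e^{-(1+\eta)|z|^2/2}$ and $C_0e^{-(1-\eta)|z|^2/2}$.
- $\pi_t(|Z_t|>t^{1/4})\le\exp(-t^{1/4})$.

The following is the classical Laplace argument (Walker, 1969).

**Lemma 3.3.** *Almost surely, $G_t$ holds for all large $t$.*

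*Proof.* Almost surely $\theta_0$ is an interior point. The uniform strong law applies to $l(Y_i,\theta)-l(Y_i,\theta_0)$ and to $\ddot l(Y_i,\theta)$. By identifiability $\hat\theta_t\to\theta_0$, so the score eventually vanishes at $\hat\theta_t$. Taylor's formula gives
$$\sum_{i\le t}\{l(Y_i,\theta)-l(Y_i,\hat\theta_t)\}=-\{1+o(1)\}|Z_t(\theta)|^2/2$$
uniformly on $|Z_t|\le t^{1/4}$.

The left side is also eventually at most $-a|Z_t|^2$ on all of $\Theta$, with $a>0$ depending on $\theta_0$. Near $\theta_0$ this follows from the Hessian bound. Elsewhere it follows from identifiability and $|Z_t|^2\le Ct$. Dominated convergence now identifies the normalizing constant, and both claims follow. ∎

Write $O_*(x)$ for a quantity bounded in absolute value by $xM(Y_t)$, where $M$ is a fixed function with $\sup_\theta\int M^kp_\theta<\infty$ for all $k$. Let $\xi_t=I(\hat\theta_{t-1})^{-1/2}\dot l(Y_t,\hat\theta_{t-1})$, which is $O_*(1)$.

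**Lemma 3.4.** *Let $\nu$ be a probability measure on $\{|Z_{t-1}-z|\le1\}$, with $\nu$ and $z$ both $\mathcal F_{t-1}$-measurable. Put $L=\nu(w_t)$ and fix $s\in\mathbb R$. On $G_{t-1}$ we have $E_{t-1}\xi_t\xi_t^T=\mathrm{Id}+O(t^{-1/2})$ and*
$$E_{t-1}L^s=1+O\{(1+|z|^2)/t\}.\tag{3.1}$$
*If also $|z|\le\log t$, then*
$$\log L=t^{-1/2}z^T\xi_t+O_*(t^{-1/2}),\tag{3.2}$$
$$E_{t-1}L^s=1+\frac{s(s-1)|z|^2+O(1+|z|)}{2t},\qquad E_{t-1}\log L=-\frac{|z|^2+O(1+|z|)}{2t}.\tag{3.3}$$

*Proof.* Any ratio $p_\theta/p_{\theta'}$ is at most $\exp(M_1\operatorname{diam}\Theta)$, so $L^{\pm1}=O_*(1)$. On $G_{t-1}$ we have $\pi_{t-1}|\theta-\hat\theta_{t-1}|=O(t^{-1/2})$. Hence $\bar p_t/p_{\hat\theta_{t-1}}=1+O_*(t^{-1/2})$, and its logarithm is $O_*(t^{-1/2})$. This gives the claim about $\xi_t$.

Expanding $l(Y_t,\cdot)$ at $\hat\theta_{t-1}$ gives, uniformly on the support of $\nu$,
$$\log w_t(\theta)=t^{-1/2}z^T\xi_t+O_*(t^{-1/2}+|z|^2/t).$$
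The same estimate then holds for $\log L$, which proves (3.2). Since $|z|\le C\sqrt t$, it also gives $\log L=O_*\{(1+|z|)/\sqrt t\}$ for every $z$.

Finally, $E_{t-1}L=1$ and
$$L^s-1-s(L-1)=\tfrac{s(s-1)}2\log^2L+O_*(|\log L|^3),$$
$$L-1-\log L=\tfrac12\log^2L+O_*(|\log L|^3).$$
Taking conditional expectations yields (3.1) and (3.3). ∎

### 3.3 Stability above the threshold

**Theorem 3.5.** *If $\liminf_t t\gamma_t/\log\log t>c_*$, then*
$$\lim_{n\to\infty}\ \sup_{(Q_t)\text{ admissible}}\ \sup_{t\ge n}\ E\|\mu_{n,t}-\pi_t\|_1=0.$$

*Proof.* Decreasing $\gamma_t$ enlarges the admissible class. We may therefore take $\gamma_t=g_t/t$ for large $t$, where $g_t=c\log\log t$ and $c\kappa>1$. Then $\omega_t\sim2g_t/t$. Throughout, $n$ is large and estimates are uniform in $t>n$.

We split $h_t=d\mu_{n,t}/d\pi_t$ into finitely many classes, each controlled in its own $L^q$ norm. Mass passes to a class with smaller $q$ when it is too far out for its present norm to contract. The last class holds the mass that we give up on.

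*Step 1: the classes.* By (2.1), we can choose $0<x_0<\cdots<x_J=1$ with $x_0\le1/2$, and then $\eta$, so that
$$c(1-3\eta)^2\sum_{j=1}^{J-1}v(x_j)(x_{j+1}-x_j)>1.\tag{3.4}$$
Put $q_j=1/x_j$, $u_{0,t}=\sqrt{g_t}$, and $u_{j,t}=(1-3\eta)v(x_j)g_t$ for $1\le j<J$. Let $W_{t,q}(\theta)=E_{t-1}w_t(\theta)^{1-q}$, which is at least one by Jensen's inequality. For $j<J$ define
$$\phi_{j,t}=\begin{cases}1&\text{if }|Z_{t-1}|^2\le2u_{j,t},\\ 1/W_{t,q_j}&\text{otherwise,}\end{cases}$$
and let $\phi_{J,t}=1$. By (3.3), on $G_{t-1}$,
$$\phi_{j,t}W_{t,q_j}\le1+(1-2\eta)s_{q_j}\omega_t\quad(j<J),\qquad \phi_{0,t}W_{t,q_0}\le1+o(\omega_t).\tag{3.5}$$
By (3.1), $1-\phi_{j,t}\le Ct^{-1}|Z_{t-1}|^2\,1\{|Z_{t-1}|^2>2u_{j,t}\}$ on $G_{t-1}$. Hence, on this event and for each fixed $r\ge1$,
$$\big[\pi_{t-1}\{(1-\phi_{j,t})^r\}\big]^{1/r}\le Ct^{-1}e^{-(1-3\eta)u_{j,t}/r}.\tag{3.6}$$

Start from $f_{0,n}=1$ and $f_{j,n}=0$ for $j\ge1$. Given the classes at time $t-1$, put
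$$\tilde f_j=1_{G_{t-1}}\{\phi_{j,t}f_{j,t-1}+(1-\phi_{j-1,t})f_{j-1,t-1}\}/w_t,$$
where the second term is absent for $j=0$. Let $P_t$ be the adjoint of $Q_t$. For $j<J$, write $P_t\tilde f_j=f_j'+b_j$ as in Lemma 3.1(c), and set
$$f_{0,t}=f_0'+\sum_{j<J}b_j,\qquad f_{j,t}=f_j'\quad(1\le j<J),\qquad f_{J,t}=P_t\tilde f_J.$$
Then $\sum_jf_{j,t}$ equals $h_t$ on $G_n\cap\cdots\cap G_{t-1}$ and is zero otherwise.

*Step 2: the norms.* Let $\|f\|_{q,t}=\{E\pi_t(f^q)\}^{1/q}$ and $N_{j,t}=\|f_{j,t}\|_{q_j,t}$. For $\mathcal F_{t-1}$-measurable $f\ge0$,
$$\|f/w_t\|_{q,t}^q=E\pi_{t-1}(f^qW_{t,q}).$$
Moreover $W_{t,q}\le C$ on $G_{t-1}$. Apply Minkowski's inequality to $\tilde f_j$. Bound its first term by (3.5), and its second by Hölder's inequality and (3.6) with $1/r=x_j-x_{j-1}$. With the convention $s_1=0$, this gives
$$\|\tilde f_j\|_{q_j,t}\le\{1+(1-2\eta)s_{q_j}\omega_t\}^{x_j}N_{j,t-1}+\frac Ct\,\frac{U_{j,t}}{U_{j-1,t}}\,N_{j-1,t-1}.\tag{3.7}$$
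Here the last term is absent for $j=0$, and
$$U_{j,t}=\exp\Big\{-(1-3\eta)\sum_{i<j}(x_{i+1}-x_i)u_{i,t}\Big\}.$$

For $j<J$, the contraction in Lemma 3.1(c) outweighs the first factor in (3.7). Also $\sum_jb_j\le8\omega_t/\eta$. Therefore
$$\begin{aligned}N_{0,t}&\le(1-a\omega_t)N_{0,t-1}+C\omega_t,\\ N_{j,t}&\le(1-a\omega_t)N_{j,t-1}+\frac Ct\frac{U_{j,t}}{U_{j-1,t}}N_{j-1,t-1}\qquad(1\le j<J),\\ N_{J,t}&\le N_{J,t-1}+\frac Ct\frac{U_{J,t}}{U_{J-1,t}}N_{J-1,t-1}.\end{aligned}$$
The first line gives $N_{0,t}\le C$. We have $U_{j,t-1}\le(1+1/t)U_{j,t}$ and $t\omega_t\to\infty$. Induction on $j$ and $t$ then gives $N_{j,t}\le U_{j,t}=o(1)$ for $1\le j<J$.

By (3.4), $U_{J,t}\le(\log t)^{-1-a}$. Hence
$$N_{J,t}\le C\sum_{s>n}\frac1{s(\log s)^{1+a}}=o(1).$$
Together with Lemma 3.3, these bounds show that
$$E\pi_t(f_{0,t})=1-o(1).\tag{3.8}$$

*Step 3: class zero is nearly constant.* Write $f_{0,t}=P_t\tilde f_0+b$ with $b=\sum_{1\le j<J}b_j$. Lemma 3.1(c) and (3.7) give $E\|b\|_\infty=o(\omega_t)$. Since $\pi_t(\tilde f_0)$ and $\pi_t(f_{0,t})$ are at most one,
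$$\pi_t(f_{0,t}^2)\le(1-\omega_t)\pi_t(\tilde f_0^2)+\omega_t+2\|b\|_\infty.$$
As $q_0\ge2$, Jensen's inequality gives $W_{t,2}\le W_{t,q_0}$. So by (3.5), the quantity $S_t=E\pi_t(f_{0,t}^2)$ satisfies
$$S_t\le\{1-\omega_t+o(\omega_t)\}S_{t-1}+\omega_t+o(\omega_t),\qquad S_n=1.$$
Thus $S_t\le1+o(1)$, and (3.8) yields $E\pi_t\{(f_{0,t}-1)^2\}=o(1)$. Finally $h_t\ge f_{0,t}$, so
$$\|\mu_{n,t}-\pi_t\|_1=2\pi_t\{(1-h_t)_+\}\le2\pi_t|1-f_{0,t}|.\qquad∎$$

### 3.4 Escape below the threshold

In this subsection $\gamma_t=g_t/t$ with $g_t=c\log\log t$. We fix $n$ and write $\mu_t$ for $\mu_{n,t}$. At time $t$, just before $Q_t$ acts, the *mass* of a set is its $\mu_{t-1}$-measure and its *volume* is its $\pi_t$-measure. We will let the data shrink the volume of a set while keeping as much of its mass as possible.

To keep sources and targets apart, let $H_t$ be the set of $\theta\in\mathbb R^d$ for which the fractional part of $2^{t-2}\theta_1$ lies in $[1/4,1/2)$. Then $H_{t-1}\cap H_t=\emptyset$. With $e_1$ the first coordinate vector, define the *slots*
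$$S_t^\pm(u)=H_t\cap\{\theta\in\Theta:|Z_t(\theta)\mp\sqrt{2u}\,e_1|\le1\}.$$
The set $H_t$ fills a proportion $1/4+o(1)$ of any ellipsoid with axes of order $t^{-1/2}$. So on $G_t$, for large $t$ and $u$ of order $g_t$,
$$\pi_t\{S_t^\pm(u)\}\ge e^{-(1+2\eta)u}.\tag{3.9}$$
Subsets of prescribed volume can be cut out by hyperplanes orthogonal to $e_1$. All the choices below can therefore be made measurably in the data.

To each *level* $y>0$ with $y\ne2$ attach two parameters. Let $q=1/v^{-1}(y)$ if $y<2$, and $q=1$ if $y>2$. Let $\tau=1$ if $y\le1$, and $\tau=0$ otherwise. Put
$$\mathsf a(y)=q^2y+4\tau-2,\qquad \mathsf b(y)=(q-1)^2y+2\tau.$$
These will be the rates at which volume and mass decay. Substituting for $y$ gives:

| level | $\mathsf a$ | $\mathsf b$ |
|---|---|---|
| $y\le1$ | $(4q-2)/(q-1)$ | $(4q-2)/q$ |
| $1<y<2$ | $2(q-1)$ | $2(q-1)^2/q$ |
| $y>2$ | $y-2$ | $0$ |

In every case $\mathsf a>0$ and $\mathsf b/\mathsf a=1-1/q$. This ratio is nonincreasing in $y$, and
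$$\int_0^\infty\frac{\mathsf b(y)}{\mathsf a(y)}\,dy=\int_0^2\{1-v^{-1}(y)\}\,dy=\kappa.\tag{3.10}$$

A *block* of level $y$ and length $\delta$ runs from time $t'$ to time $t''=e^\delta t'+O(1)$. It uses a number $g=g_{t'}+o(1)$, and we put $u=yg$. It begins with a single *cell* $A$.

At each time $t'\le t<t''$, every cell is spread if $\tau=0$ and thinned if $\tau=1$. Its target has half of its volume in $S_t^+(u)$ and half in $S_t^-(u)$. These two halves are cells at time $t+1$. Targets are disjoint from each other and from all sources; we will ensure that at least half of each slot is free of sources. The block is abandoned if $G_t$ fails or if more than half of a slot is needed.

**Lemma 3.6.** *Given $\mathcal F_{t'}$, the following hold with probability $1-o(1)$ as $t'\to\infty$, uniformly in $A$ and in the choice of targets.*

*(a) Up to the end or abandonment of the block, the total volume needed for targets never exceeds $ge^{2\delta g+1}\pi_{t'}(A)$.*

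*(b) If the block is not abandoned, some union $A'$ of its final cells satisfies*
$$\pi_{t''}(A')\le e^{-\mathsf a(y)\delta g+3g^{2/3}}\pi_{t'}(A),\qquad \mu_{t''-1}(A')\ge e^{-\mathsf b(y)\delta g-3g^{2/3}}\mu_{t'-1}(A).$$

*Proof.* Stop all processes at abandonment. Note that $\Gamma=\sum_{t'\le t<t''}\gamma_t=\delta g+o(1)$.

The observation $Y_t$ multiplies the volume of a cell $B$ by $\pi_{t-1}(w_t\mid B)$, which has conditional mean one. The total volume is thus a nonnegative martingale times a deterministic factor that is at most $e^{2\Gamma}$. Doob's maximal inequality gives (a).

For (b), we use Cramér's change of measure to count cells. Index the final cells by sign sequences $\sigma=(\sigma_t)_{t'<t\le t''}$, where $\sigma_t$ records the slot occupied when $Y_t$ arrives. Put $\beta=q-1$ and $\alpha_t=(2u/t)^{1/2}e_1^T\xi_t$. For the analysis only, draw the signs independently given the data, with
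$$\Pr(\sigma_t=\pm1\mid\text{data})=\frac{e^{\mp\beta\alpha_t}}{2\cosh\beta\alpha_t}.$$
Given the past data and signs, $Y_t$ still has density $\bar p_t$.

Let $L_t^\pm$ be the volume multipliers of the two cells that extend the signs drawn before time $t$. Define
$$V_t=\log L_t^{\sigma_t},\qquad V_t'=-\beta\sigma_t\alpha_t-\log\cosh\beta\alpha_t.$$
Lemma 3.4 gives
$$\log L_t^\pm=\pm\alpha_t+O_*(t^{-1/2}),\qquad E_{t-1}\log L_t^\pm=\frac{-u+O(\sqrt g)}t,\qquad E_{t-1}\alpha_t^2=\frac{2u+o(1)}t.$$
The conditional means of $V_t$ and $V_t'$, given the past data and signs, are therefore
$$\tfrac12E_{t-1}\{\log L_t^++\log L_t^--\tanh(\beta\alpha_t)\log(L_t^+/L_t^-)\}=\frac{-(1+2\beta)u+O(\sqrt g)}t$$
and
$$E_{t-1}\{\beta\alpha_t\tanh\beta\alpha_t-\log\cosh\beta\alpha_t\}=\frac{\beta^2u+O(\sqrt g)}t.$$
Their conditional second moments are $O(g/t)$.

Let $\Sigma$ be the set of sign sequences satisfying
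$$\Big|\sum_tV_t+(1+2\beta)\delta u\Big|\le g^{2/3},\qquad\Big|\sum_tV_t'-\beta^2\delta u\Big|\le g^{2/3}.$$
By Chebyshev's inequality for martingales, the probability that the block is completed with $\sigma\notin\Sigma$ is $O(g^{-1/3})$. So outside a data event of probability $O(g^{-1/3})$, a completed block has $\Pr(\Sigma\mid\text{data})\ge1/2$.

A sign sequence has conditional probability $2^{t'-t''}\exp\sum_tV_t'$. The proportion of sequences that lie in $\Sigma$ is then between $\frac12e^{-\beta^2\delta u-g^{2/3}}$ and $e^{-\beta^2\delta u+g^{2/3}}$. The cell with index $\sigma$ has mass at least $2^{t'-t''}e^{-2\tau\Gamma}\mu_{t'-1}(A)$, and its volume is
$$2^{t'-t''}\exp\Big\{(2-4\tau)\Gamma+\sum_tV_t\Big\}\pi_{t'}(A).$$
Let $A'$ be the union of the cells indexed by $\Sigma$. Since $\beta^2+2\beta+1=q^2$, it satisfies (b). ∎

**Theorem 3.7.** *If $\limsup_tt\gamma_t/\log\log t<c_*$, then for every $n$ there are admissible reversible kernels such that $\|\mu_{n,t}-\pi_t\|_1\to2$ almost surely.*

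*Proof.* Increasing $\gamma_t$ shrinks the admissible class, so we may take $\gamma_t=g_t/t$ for large $t$, with $c\kappa<1$. Choose the following, in order:

- an irrational $\Delta>0$ with $c(\kappa+6\Delta)<1$, and levels $y_i=i\Delta$;
- an integer $N$ with $c(y_N/2-7)>1$;
- a number $\eta\in(0,1/12)$ with $2\eta y_N\le\Delta$.

An *epoch* consists of stages $1,\ldots,N$. Stage $i$ is a fixed finite succession of blocks of level $y_i$. Each has length at most $\Delta$, and their total length is $\Delta/\mathsf a(y_i)$. Let $\Lambda$ be the total length of an epoch. Epoch $k$ runs from $t_k=\lfloor e^{k\Lambda}\rfloor$ to $t_{k+1}$ and uses $g=g_{t_k}=c\log k+O(1)$. We begin with a large $k$ for which $t_k>n$, and take $Q_t(\theta,\cdot)=\pi_t$ before that.

*Step 1: the construction.* Besides the cells we maintain a *trap* $D_t\subset H_{t-1}$, initially empty. Put
$$X_t=e^{7g_t+\gamma_t}\pi_t(D_t)^{1/2}.$$
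If $G_t$ holds and $X_t\le1$, spread $D_t$ onto a set $D_t'\subset S_t^+(12g_t)$. The volume needed is at most $e^{-14g_t}$, which by (3.9) is less than half of this slot. Otherwise *reset* the trap by taking $D_t'=\emptyset$. Since $y_i\ne12$, the three slots in use at any time are disjoint.

Let $\zeta_k$ be the mass of $D_{t_k}$. At time $t_k$, divide $\Theta\setminus D_{t_k}$ into $\lceil e^{5\Delta g}\rceil$ pieces of equal volume, each containing an equal share of each of the three slots. The piece of largest mass is the initial cell of the epoch. All other sources at time $t$ lie in $H_{t-1}$, so at least half of each slot is always free.

Each block hands the set $A'$ of Lemma 3.6(b) to the next block. If a block is abandoned or has no such set, drop the cells until the next epoch. If this never happens, call the epoch *successful*. Let $D_{t+1}=D_t'$, except that at the end of a successful epoch its last set $A'$ is added to the trap.

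Lemma 3.2 provides an admissible reversible $Q_t$ that performs all the moves prescribed at time $t$.

*Step 2: what an epoch captures.* If all earlier blocks of the epoch have delivered their sets, a block in stage $i$ starts with volume at most $\exp\{-(y_i+4\Delta)g+o(g)\}$. On the event of Lemma 3.6, it needs volume at most $\exp\{-(y_i+2\Delta)g+o(g)\}$. By (3.9), its slots have volume at least $\exp\{-(y_i+\Delta)g\}$, so there is room.

Consequently, given $\mathcal F_{t_k}$, with probability at least $1/2$ either epoch $k$ is successful or some $G_t$ fails during it.

A successful epoch ends with a set of volume at most $e^{-y_Ng}$. By (3.10) and monotonicity, $\Delta\sum_i\mathsf b(y_i)/\mathsf a(y_i)\le\kappa$. The mass of this set is therefore at least
$$e^{-(\kappa+5\Delta)g-o(g)}(1-\zeta_k)\ge k^{-c(\kappa+6\Delta)}(1-\zeta_k).\tag{3.11}$$

*Step 3: the trap is reset finitely often.* Apply (3.3) with $s=1/2$ and $|z|^2=24g_t$. This gives
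$$E_t\,\pi_{t+1}(D_t')^{1/2}=\{1-(3+o(1))\gamma_t\}\,\pi_t(D_t')^{1/2}.$$
Without a reset, $\pi_t(D_t')^{1/2}=e^{-7g_t}X_t$. Since $g_{t+1}-g_t=o(\gamma_t)$ and the square root is subadditive,
$$EX_{t+1}\le E(X_t;X_t\le1)+\iota_{t+1}.$$
Here $\iota_{t_{k+1}}=Ck^{-c(y_N/2-7)}$ accounts for the added set, and $\iota_t=0$ at all other times. Summing over $t$,
$$\sum_t\Pr(X_t>1)\le\sum_tE(X_t;X_t>1)\le\sum_t\iota_t<\infty.$$
By the Borel–Cantelli lemma and Lemma 3.3, there are almost surely finitely many resets.

*Step 4: conclusion.* Step 2, Lemma 3.3 and Lévy's conditional Borel–Cantelli lemma show that, almost surely, the sum of $k^{-c(\kappa+6\Delta)}$ over successful epochs diverges. After the last reset, the mass of the trap never decreases, because spreading carries all of it along. By (3.11), each successful epoch multiplies $1-\zeta_k$ by at most $1-k^{-c(\kappa+6\Delta)}$. Hence $\mu_t(D_t')\to1$, while $\pi_t(D_t')\le e^{-14g_t}\to0$. ∎

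The failure is also visible in weaker metrics. The chains end up about $(24c\log\log t)^{1/2}$ posterior standard deviations to one side of $\hat\theta_t$.

### 3.5 Convergence from the prior

Theorem 3.5 shows that little new error is created late in the run. Removing the error made early takes much more mixing. The sufficiency proof below uses a free energy, as in the analysis of simulated annealing (Holley and Stroock, 1988; Miclo, 1992). From now on $\mu_t=\mu_{0,t}$.

**Theorem 3.8.** *Let $(\gamma_t)$ be bounded, with $\liminf_tt\gamma_t/\log\log t>c_*$.*

*(a) If $\sum_t\gamma_t/t=\infty$, then $E\|\mu_t-\pi_t\|_1\to0$, uniformly over admissible kernels.*

*(b) If $\sum_t\gamma_t/t<\infty$, there are admissible reversible kernels with $\liminf_t\|\mu_t-\pi_t\|_1>0$ almost surely.*

*Proof.* Define
$$r_t(\theta)=l(Y_t,\theta_0)-l(Y_t,\theta),\qquad R_t=\frac1t\sum_{s\le t}r_s,\qquad K(\theta)=E\{r_1(\theta)\mid\theta_0\}\ge0.$$

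(a) Use the Lipschitz envelope $M_1$ and second moments on a net of mesh $\varepsilon=t^{-1/(d+2)}$. This gives
$$E\|R_t-K\|_\infty\le C(\varepsilon+\varepsilon^{-d/2}t^{-1/2})\le Ct^{-1/(d+2)}.\tag{3.12}$$
Define the free energy
$$\Phi_t(\mu)=\mu(R_t)+t^{-1}\mathrm{KL}(\mu\,\|\,\pi_0).$$
It differs from $t^{-1}\mathrm{KL}(\mu\|\pi_t)$ by a term that does not depend on $\mu$. Lemma 3.1(b) and the inequality $\|\mu_t-\pi_t\|_1\le\|\mu_{t-1}-\pi_t\|_1$ give, for $t\ge2$,
$$\Phi_t(\mu_t)+\frac{\omega_t}{4t}\|\mu_t-\pi_t\|_1^2\le\Phi_t(\mu_{t-1})\le\Phi_{t-1}(\mu_{t-1})+\frac1t\,\mu_{t-1}(r_t-R_{t-1}).$$
Given $\theta_0$ and $\mathcal F_{t-1}$, the last term has mean $t^{-1}\mu_{t-1}(K-R_{t-1})$. By (3.12), its expectations are absolutely summable. Also $\Phi_1(\mu_1)\le\pi_0(R_1)$ and $\Phi_t\ge-\|R_t-K\|_\infty$. Summing over $t$ yields
$$\sum_t\frac{\omega_t}t\,E\|\mu_t-\pi_t\|_1^2\le C.\tag{3.13}$$

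Since $\gamma_t$ is bounded, $\sum_t\omega_t/t=\infty$. So for any $n_0$ and $\varepsilon>0$ there is an $n_1$, independent of the kernels, such that $E\|\mu_n-\pi_n\|_1\le\varepsilon$ for some $n\in[n_0,n_1]$. For $t\ge n_1$,
$$\|\mu_t-\pi_t\|_1\le\|\mu_n-\pi_n\|_1+\|\mu_{n,t}-\pi_t\|_1.$$
By Theorem 3.5, the last term has small expectation when $n_0$ is large.

(b) Away from $\theta_0$ the log posterior can have slope of order $t$. A displacement of order $\gamma_t/t$ is then enough for spreading, and these displacements are summable. Since the kernels may not depend on $\theta_0$, we locate such a region by repeated trials.

List the pairs $(B,a)$, each infinitely often, where $B$ is a closed ball with rational centre and radius in the interior of $\Theta$, and $a>0$ is rational. For a given pair put $d_t=2\gamma_t/(at)$. In the first coordinate, both $H_{t-1}$ and $H_t$ fill one quarter of every dyadic interval of length $2^{3-t}$. So there is a Lebesgue measure preserving bijection $F_t:H_{t-1}\to H_t$ that changes only $\theta_1$, increasing it by an amount in $[d_t,d_t+2^{5-t}]$.

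A trial of $(B,a)$ begun at time $n$ uses $Q_n(\theta,\cdot)=\pi_n$. It takes $D_n$ to be the intersection of $H_n$ with the ball concentric with $B$ and of half its radius. For $t>n$ it puts $D_t=F_t(D_{t-1})$. The trial *fails* at time $t$ if $D_t$ is null, if $D_t\not\subset B$, or if $\inf_B\partial_1\log\pi_t<at$. The trial of the next pair then begins at time $t$.

If the trial does not fail at time $t$, then $\pi_t(D_t)\ge e^{2\gamma_t}\pi_t(D_{t-1})$. Lemma 3.2 gives an admissible reversible $Q_t$ that sends $D_{t-1}$ into $D_t$.

Almost surely, $t^{-1}\nabla\log\pi_t\to-\nabla K$ uniformly. The function $K$ vanishes only at the interior point $\theta_0$, so $\partial_1K$ is negative somewhere in the interior. Hence some listed pair has $\partial_1K\le-2a$ on $B$. As $\sum_td_t<\infty$, a sufficiently late trial of this pair would never fail. So almost surely some trial lasts forever.

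For that trial, $\partial_1K\le-a$ on $B$. Thus $\theta_0\notin B$ and $\pi_t(B)\to0$. On the other hand, $\mu_t(B)\ge\mu_t(D_t)\ge\pi_n(D_n)>0$ for all $t\ge n$. ∎

## 4. Random walk Metropolis for a normal mean

The kernels of Theorem 3.7 are designed to fail. A standard sampler fails almost as early.

Let $Y_i\sim N(\theta_0,1)$ and $\pi_0=N(0,1)$, so that $\pi_t=N\{\bar\theta_t,1/(t+1)\}$. Let $T_t$ be the Metropolis kernel with proposal $N\{\theta,1/(t+1)\}$. Use $Q_t=T_t$ at finitely many early times, and afterwards
$$Q_t=\Big(1-\frac{g_t}t\Big)\mathrm{Id}+\frac{g_t}t\,T_t,\qquad g_t=\frac{c\log\log t}{\log\log\log t}.$$
Every $T_t$ is an affine copy of one reversible kernel. That kernel is geometrically ergodic (Mengersen and Tweedie, 1996), and therefore has maximal correlation below one (Roberts and Rosenthal, 1997). So $(Q_t)$ is admissible with $\gamma_t=ag_t/t$ for large $t$. The number of relaxation times per doubling of the sample size tends to infinity.

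**Theorem 4.1.** *If $0<c<1/2$, the chain $(X_t)$ converges almost surely to a limit different from $\theta_0$, and $\|\mu_t-\pi_t\|_1\to2$ almost surely.*

*Proof.* Let $\mathcal G_t$ be generated by the data and the sampler's random numbers up to time $t$. For large $t$,
$$E\Big(\sum_{s>t}|X_s-X_{s-1}|\ \Big|\ \mathcal G_t\Big)\le\sum_{s>t}g_ss^{-3/2}\le\frac{3g_t}{\sqrt t},\qquad E(|\theta_0-\bar\theta_t|\mid\mathcal G_t)\le\frac1{\sqrt t}.$$
Thus $X_\infty=\lim X_t$ exists. By Markov's inequality, $\Pr(X_\infty=\theta_0\mid\mathcal G_t)\le1/2$ on the event
$$A_t=\{|X_t-\bar\theta_t|\ge8g_t/\sqrt t\}.$$

Take $t_1$ large and $t_{k+1}=\lceil t_k(\log\log t_k)^2\rceil$, so that $\log t_k=k^{1+o(1)}$. Independently of the data and the past, no Metropolis step is attempted in $(t_k,t_{k+1}]$ with probability
$$\exp\{-(1+o(1))\,g_{t_k}\log(t_{k+1}/t_k)\}=k^{-2c+o(1)}.$$
Given $\mathcal G_{t_k}$, the variable $\bar\theta_{t_{k+1}}$ is normal with variance $\{1+o(1)\}/t_k$. Since $g_{t_{k+1}}/\sqrt{t_{k+1}}=o(t_k^{-1/2})$, it follows that $\Pr(A_{t_{k+1}}\mid\mathcal G_{t_k})\ge k^{-2c+o(1)}$.

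These bounds are not summable, so $A_t$ occurs infinitely often. By Lévy's zero-one law, $\Pr(X_\infty=\theta_0\mid\mathcal G_t)$ converges to the indicator of $\{X_\infty=\theta_0\}$. That indicator is therefore zero almost surely.

Given $\theta_0$ and the data, $\mu_t$ thus converges weakly to a law with no atom at $\theta_0$. Since $\pi_t$ concentrates at $\theta_0$, the last claim follows. ∎

## 5. Discussion

When only a spectral gap is known, there are two very different budgets for $n$ observations. Spending just over $c_*\log n\log\log n$ relaxation times keeps a good sample good. Repairing an imperfect sample requires $\sum\gamma_t/t=\infty$, and hence a nearly linear total. A fixed tolerance $\epsilon$ meets both requirements. The proof of (3.13) uses neither identifiability nor a nonsingular Fisher information, so that bound also holds for mixture models that satisfy (3.12) and have $E\|R_1\|_\infty<\infty$.

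The results have limits. They concern the exact maximal correlation, whereas the implemented rule estimates coordinatewise correlations from finitely many chains. The constant $c_*$ is sharp both for all kernels and for reversible kernels, but it may be smaller for kernels with nonnegative spectrum. We have not treated the critical case $c=c_*$, schedules that concentrate their effort in batches, or parameters of growing dimension.

## References

Costa, P. C. S., Morales, M. E. S., An, D. and Kristjuhan, K. (2026). Adiabatic tracking and geometric schedules for classical and quantum Gibbs-state preparation. arXiv:2610.06268.

Eberle, A. and Marinelli, C. (2013). Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. *Probab. Theory Related Fields* **155**. arXiv:1010.1696.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* **115**.

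Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lee, H., Mangoubi, O. and Vishnoi, N. K. (2019). Online sampling from log-concave distributions. arXiv:1902.08179.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24**.

Miclo, L. (1992). Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Ann. Inst. H. Poincaré Probab. Statist.* **28**.

Miclo, L. (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*.

Narayanan, H. and Rakhlin, A. (2017). Efficient sampling from time-varying log-concave distributions. *J. Mach. Learn. Res.* **18**. arXiv:1309.5977.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**.

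Saloff-Coste, L. and Zúñiga, J. (2009). Merging for time inhomogeneous finite Markov chains, Part I: Singular values and stability. *Electron. J. Probab.* **14**.

Schweizer, N. (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382.

Walker, A. M. (1969). On the asymptotic behaviour of posterior distributions. *J. Roy. Statist. Soc. Ser. B* **31**.

Yang, Y. and Dunson, D. B. (2013). Sequential Markov chain Monte Carlo. arXiv:1308.3861.
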